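# The Worst-class Error of Worst-class Surrogate Losses: An Exact Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much worst-class error is lost by minimizing the largest class-wise *surrogate* loss. For example, there is a ten-class task on which balanced cross-entropy training keeps every class-wise error at most 14%, whereas the unique minimizer of the worst-class cross-entropy misclassifies an entire class. For $K\ge4$ classes and optimal worst-class error at most $\varepsilon\le 1/4$, we prove that the best guarantee for this minimizer is exactly $\min\{1,\,h_2(\varepsilon)+\varepsilon\log_2(K-2)\}$, where $h_2$ is the binary entropy. This is Fano's function with one class removed. For symmetric convex losses whose generalized entropy has finite slope, we compute the best approximation ratio over all decision rules. We also characterize the consistent losses, and show that a shifted cross-entropy has the best ratio for its exp-concavity.

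## I. Introduction

Equalizing the class-wise *losses* can sacrifice a class. Consider ten classes, nine of which are confused with one another at a rate just below 14%, while the remaining class barely overlaps with them. The nine noisy classes cannot all have cross-entropy below one bit. A learner that minimizes the largest class-wise cross-entropy therefore lowers the weight of the clean class until that class also pays more than one bit. This loss is enough to misclassify every one of its instances.

Saito, Matsuo, Uchida, and Suehiro [1] study the problem of bounding the worst-class error. They set aside the surrogate approach because the worst class for a surrogate may differ from the worst class for the error, and because an error target is hard to convert into a surrogate target. They keep it as a baseline, called *Naive*:

$$\min_f\ \max_{k\in[K]}\ \mathbb E_{x\sim D_k}\,\ell_k(f(x)). \tag{1}$$

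Here $D_k$ is the distribution of class $k$ and $\ell$ is the cross-entropy.

This paper asks how large the worst-class error of a solution of (1) can be, and which loss makes it smallest. We allow unlimited data and all measurable predictors. Under these conditions, a calibrated surrogate loses nothing for the *average* error. For the worst-class error, the objective itself creates a gap, which we compute.

Our contributions are the following.

- We determine the exact guarantee of Naive for all $K\ge4$ and all error levels (Theorem 1). Other symmetric convex objectives in the class-wise cross-entropies do little better when $K$ is large (Theorem 2). Two classes have a different sharp constant (Theorem 3).
- For general losses of finite slope, the best approximation ratio is a condition number that compares the generalized entropy of the loss with that of the zero-one loss (Theorem 4). Theorem 5 gives bounds that also cover infinite slope.
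- A loss admits a consistent decision rule if and only if these two entropies are proportional (Theorem 6).
- Adding a constant inside the logarithm of the cross-entropy gives the optimal trade-off between approximation ratio and exp-concavity (Corollary 7).

## II. Related work

### A. Worst-class objectives

Problem (1) is group distributionally robust optimization [2] with classes as groups. Minimax proper losses are also used in fair learning [3], and softer objectives based on conditional value at risk appear in [4].

The closest result is due to Wang et al. [5, Theorem 1]. They show that the minimizer of the worst-class cross-entropy is a class-reweighted posterior, and their subsequent guarantee is in terms of that cross-entropy. We use the same description of the minimizer and determine its classification error.

Narasimhan et al. [6] and Tian and Feng [7] obtain consistent methods by choosing class weights according to zero-one errors. It is noted in [6] that earlier surrogate-based guarantees concern only the relaxed problem. We know of no previous work that determines the gap between the two problems for the worst-class error.

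### B. Surrogate losses

Calibration for the average error is characterized in [8], [9]. Ben-David et al. [10] compare convex losses by the worst error of their minimizers among linear predictors. Definition 2 adapts that viewpoint.

Several of our tools are classical. Comparisons between entropy and error probability, including Fano's inequality, are discussed in [11]. Equalizer rules and generalized entropies are treated in [12]. Randomized decisions that exploit the gap between a surrogate and the error appear in online learning [13]. The entropy condition in Theorem 6 is closely related to the universal equivalence of losses [14], [15], which arises there in the design of quantizers.

## III. Preliminaries

A *problem* is a tuple $D=(D_1,\dots,D_K)$ of distributions on a measurable space $X$, with $K\ge2$. A possibly randomized classifier is a measurable map $g:X\to\Delta_K$, where $\Delta_K$ is the probability simplex. Define

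$$R_k(g)=\mathbb E_{D_k}[1-g_k(x)],\qquad U_D(g)=\max_kR_k(g),\qquad U_D^*=\inf_gU_D(g).$$

In the *trivial problem*, each class occupies its own point, so $U_D^*=0$.

We write $\mathbf e_k$ for the vertices of $\Delta_K$, $\mathbf u_s$ for the uniform distribution on the first $s$ classes, and $p_{\max}=\max_kp_k$. The symbol $\log$ has base 2, and $0\cdot\infty=0$.

**Definition 1 (loss).** A loss consists of convex Borel functions $\ell_1,\dots,\ell_K:Z\to[0,\infty]$ on a convex Borel set $Z\subseteq\mathbb R^d$, with two properties.

1. The set of vectors $\{\ell(z):z\in Z\}$ is invariant under permutations of the classes.
2. The generalized entropy $H(p)=\min_z\sum_kp_k\ell_k(z)$ is attained, finite, and continuous on $\Delta_K$, and $H(\mathbf e_k)=0$.

The function $H$ is concave and symmetric. A prediction attaining $H(p)$ is *optimal for $p$*. It is *exposed* if it is optimal for some interior $p$.

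We use the following symmetrization. If an interior $p$ is invariant under a group of permutations, then some optimal prediction has an invariant loss vector. To see this, average predictions whose loss vectors are the permuted copies of an optimal one. By convexity, the resulting loss vector is at most the average of those copies. By optimality, equality holds in every coordinate.

A *decoder* is any Borel map $\psi:Z\to\Delta_K$, fixed independently of $D$. It is deterministic if its values are vertices, which we identify with labels. For a predictor $f:X\to Z$, put $L_k(f)=\mathbb E_{D_k}\ell_k(f(x))$. A *minimizer* is a solution of (1) over all measurable predictors.

## IV. Formulations for the price of a surrogate

**Definition 2 (price and ratio).** The price of $(\ell,\psi)$ is

$$\Pi(\varepsilon)=\sup\{U_D(\psi\circ f):\ U_D^*\le\varepsilon,\ f\text{ is a minimizer for }D\}.$$

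The ratio $\alpha(\ell,\psi)$ is the least $\alpha$ such that $U_D(\psi\circ f)\le\alpha U_D^*$ for all problems and all minimizers. It is infinite if there is no such number. The pair is *consistent* if $\alpha=1$.

Our lower bounds rest on the standard equalizer argument.

**Lemma 1.** Let $w_1,\dots,w_K>0$. Suppose that $f$ minimizes $\sum_kw_kL_k$ and that $L_k(f)=v<\infty$ for all $k$. Then $f$ is a minimizer, and every minimizer also minimizes $\sum_kw_kL_k$.

*Proof.* Normalize $w$ to have sum one. Every $f'$ satisfies $\max_kL_k(f')\ge\sum_kw_kL_k(f')\ge v$, and $f$ attains equality. ∎

A *configuration* is a finite list $(\mu_i,p^i,z_i)$, where $\mu_i>0$ is a mass, $p^i\in\Delta_K$ is a posterior, and $z_i$ is optimal for $p^i$. For decisions $g^i\in\Delta_K$, define

$$B_k=\sum_i\mu_ip^i_k,\qquad A_k=\sum_i\mu_ip^i_k\ell_k(z_i),\qquad E_k(g)=\sum_i\mu_ip^i_k(1-g^i_k).$$

We write $E_k(\psi)$ when $g^i=\psi(z_i)$. The next lemma places a configuration inside a solution of (1).

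**Lemma 2.** Suppose that all $A_k>0$ and $0<v\le\min_kA_k/B_k$. There is a problem on a finite set, with a minimizer $f$, such that for every $k$ and $g$,

$$R_k(\psi\circ f)\ge\frac{vE_k(\psi)}{A_k},\qquad U_D^*\le\max_j\frac{vE_j(g)}{A_j}.$$

*Proof.* Take points $x_i$ and set $D_k(x_i)=v\mu_ip^i_k/A_k$. Put the remaining mass $1-vB_k/A_k$ on a point $o_k$ used only by class $k$. Let $f(x_i)=z_i$, and let $f(o_k)$ be optimal for $\mathbf e_k$. Then $L_k(f)=v$ for all $k$.

With $w_k=A_k/v$, we have $w_kD_k(x_i)=\mu_ip^i_k$. Hence $f$ minimizes the weighted loss pointwise, and Lemma 1 applies. The first inequality counts errors on the points $x_i$. For the second, extend $g$ by predicting $k$ at $o_k$. ∎

## V. Theoretical analysis of cross-entropy

In this section, $Z=\Delta_K$, $\ell_k(z)=\log(1/z_k)$, and $\psi$ is the argmax with any deterministic tie-breaking. The unique optimal prediction for $p$ is $p$. Put

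$$h_2(t)=t\log\frac1t+(1-t)\log\frac1{1-t},$$

and, for $K\ge3$, put $F(t)=h_2(t)+t\log(K-2)$. This function increases on $[0,1/2]$.

### A. Exact price

**Theorem 1.** Let $K\ge4$. For $0<\varepsilon\le1/4$,

$$\Pi(\varepsilon)=\min\{1,\ h_2(\varepsilon)+\varepsilon\log(K-2)\},$$

and $\Pi(\varepsilon)=1$ for larger $\varepsilon$. The formula also holds for $K=3$ and $\varepsilon\le1/(2\mathrm e)$.

The lower bound is witnessed by finite problems with a unique minimizer, on which minimizing $\sum_kL_k$ gives worst-class error at most $\varepsilon$. If $F(\varepsilon)>1$, error 1 is attained.

Fano's and Markov's inequalities give an upper bound with $K-1$ in place of $K-2$. To obtain the exact value, we charge one class its error and the others their cross-entropy.

*Proof.* **Upper bound.** Let $f$ be a minimizer and let $v=\max_kL_k(f)\le\log K$. The set of finite vectors that dominate $(L_k(f'))_k$ for some $f'$ is convex. It is disjoint from $\{y:y_k<v\text{ for all }k\}$. Separation gives $w\in\Delta_K$ such that $\sum_kw_kL_k(f')\ge v$ whenever $f'$ has finite losses. Mixing with a vanishing amount of the uniform prediction extends this to every $f'$.

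Thus $f$ minimizes the weighted loss, and $L_k(f)=v$ whenever $w_k>0$. Put $P=\sum_kw_kD_k$ and $p_k=d(w_kD_k)/dP$. Then $f=p$ almost surely under $P$. Moreover,

$$\mathbb E_P[1-p_{\max}]=\inf_g\sum_kw_kR_k(g)\le\varepsilon. \tag{2}$$

Fix any class, say class 1, and let $R=R_1(\psi\circ f)$. A mistake on this class implies $f_1\le1/2$ and costs at least one bit. Hence $R\le v$, and

$$R\le w_1R+\sum_{j\ge2}w_jL_j(f)=\mathbb E_P\,G(p), \tag{3}$$

where

$$G(p)=p_1I(\psi(p)\ne1)+\sum_{j\ge2}p_j\log\frac1{p_j}.$$

Set

$$c=\log\frac1{1-\varepsilon},\qquad\lambda=\log\frac{(K-2)(1-\varepsilon)}{\varepsilon}>0,$$

so that $F(\varepsilon)=c+\lambda\varepsilon$. By (2) and (3), it suffices to show that

$$G(p)\le c+\lambda(1-p_{\max})\qquad\text{for all }p\in\Delta_K. \tag{4}$$

First suppose that $\psi(p)=1$. Maximizing over $u$ gives $u\log(1/u)-\lambda u\le2^{-\lambda}(\log\mathrm e)/\mathrm e$. Therefore

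$$G(p)\le\lambda(1-p_1)+\frac{K-1}{K-2}\cdot\frac{\varepsilon\log\mathrm e}{\mathrm e(1-\varepsilon)}.$$

Since $(K-1)/(K-2)\le2\le\mathrm e(1-\varepsilon)$, the last term is at most $\varepsilon\log\mathrm e\le c$.

Next suppose that $\psi(p)\neq1$, say $\psi(p)=2$. Let $q_2=1-\varepsilon$ and $q_j=\varepsilon/(K-2)$ for $j\ge3$. Sum the inequalities

$$p_j\log(1/p_j)\le p_j\log(1/q_j)+(q_j-p_j)\log\mathrm e$$

over $j\ge2$. As $\sum_{j\ge2}(q_j-p_j)=p_1$, we obtain

$$G(p)\le cp_2+(c+\lambda)(1-p_1-p_2)+p_1\log(2\mathrm e).$$

In the stated ranges, $c+\lambda=\log((K-2)/\varepsilon)\ge\log(2\mathrm e)$. The right side is therefore at most $c+\lambda(1-p_2)$. This proves (4).

**Lower bound.** Take $t,s\in(0,1/2)$, $\tau\in(0,1)$, and $R\in(0,1]$. Use points $o$ and $x_j,y_j$ for $j=2,\dots,K$, with the following masses.

- Class 1 has mass $R/(K-1)$ on each $y_j$ and mass $1-R$ on $o$. We omit $o$ if $R=1$.
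- Class $j\ge2$ has mass $\tau$ on $y_j$, mass $(1-\tau)(1-t)$ on $x_j$, and mass $(1-\tau)t/(K-2)$ on each other $x_i$.

Let $g^\circ$ predict $j$ at $x_j$ and 1 elsewhere. Then $U_D^*\le U_D(g^\circ)\le t+\tau$.

Let $f$ be the posterior for the weights

$$w_1=\frac{(K-1)\tau s}{R(1-s)},\qquad w_2=\dots=w_K=1. \tag{5}$$

At $y_j$, it assigns $s$ to class 1 and $1-s$ to class $j$. Hence class 1 has error $R$. The class-wise losses are all equal exactly when

$$R\log\frac1s=(1-\tau)F(t)+\tau\log\frac1{1-s}. \tag{6}$$

In that case, $f$ is the unique minimizer by Lemma 1.

If $F(\varepsilon)\le1$, take $t<\varepsilon$ and $\tau\le\varepsilon-t$, and define $R$ by (6). Then $0<R<1$. As $\tau\to0$, $s\uparrow1/2$, and $t\uparrow\varepsilon$, we have $R\to F(\varepsilon)$.

If $F(\varepsilon)>1$, take $t<\varepsilon$ with $F(t)>1$, take $\tau\le\varepsilon-t$, and set $R=1$. The left side of (6) is larger as $s\to0$ and smaller at $s=1/2$. Hence (6) has a solution $s<1/2$, and the error is 1. For $K\ge4$ we have $F(1/4)>1$, which also covers larger $\varepsilon$.

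In both cases we may take $\tau<R/(K-1)$. The posterior for uniform weights then decodes to $g^\circ$. ∎

The minimizers in this construction have no argmax ties. By compactness, every sufficiently accurate approximate solution, including one with finite softmax logits, makes the same decisions.

### B. Other ways of combining the class-wise losses

One might hope to avoid the gap by softening the maximum. Call $\Gamma:[0,\infty)^K\to\mathbb R$ an *aggregator* if it is convex and symmetric, and $\Gamma(v,\dots,v)$ is strictly increasing in $v$. Examples are the mean, the maximum, log-sum-exp, and the mean of the largest few coordinates.

**Theorem 2.** Let $K\ge4$, $1/(K-1)<\varepsilon\le1/2$, and

$$r<\min\Big\{1,\ F\Big(\varepsilon-\frac1{K-1}\Big)\Big\}.$$

There are a problem with $U_D^*\le\varepsilon$ and a predictor $f$ with $U_D(\psi\circ f)>r$ such that, for every aggregator $\Gamma$, the predictor $f$ uniquely minimizes $\Gamma(L_1,\dots,L_K)$ among predictors with finite losses.

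*Proof.* Choose $0<t\le\varepsilon-1/(K-1)$ with $r<F(t)<1$. In the preceding construction, set

$$\tau=\frac{R(1-s)}{s(K-1)},$$

so that all the weights (5) equal 1. Equation (6) is now linear in $R$. As $s\uparrow1/2$, its solution tends to

$$\frac{F(t)}{1-(1-F(t))/(K-1)}\in(F(t),1).$$

For $s$ close to $1/2$, we thus have $\max\{r,0\}<R<1$ and $\tau<1/(K-1)$. In particular, $U_D^*\le\varepsilon$.

The posterior $f$ uniquely minimizes the mean class-wise loss, and all its losses equal some $v$. Any other $f'$ has mean loss $v'>v$. Symmetry and convexity give

$$\Gamma(L_1(f'),\dots,L_K(f'))\ge\Gamma(v',\dots,v')>\Gamma(v,\dots,v).\qquad∎$$

On these problems, balanced training already gives every class the same cross-entropy. Those values do not reveal which class is sacrificed.

### C. Two classes

With two classes, the noise must overlap with the sacrificed class. This changes the leading constant from 1 to about $0.206$.

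**Theorem 3.** Let $K=2$ and $\beta=\log\mathrm e$. As $\varepsilon\to0$,

$$\Pi(\varepsilon)=\frac{1+o(1)}{(1+\sqrt\beta)^2}\ \varepsilon\log\frac1\varepsilon.$$

*Proof.* **Upper bound.** Use $w,P,p,v,R$ from the proof of Theorem 1. Their construction and (2) remain valid for $K=2$. Put $\Lambda=\log(1/\varepsilon)$. We may assume $R\ge\varepsilon\Lambda/10$. Then $v>0$, so both weights are positive.

Let $y=w_1R$ and $b=\mathbb E_P[p_2I(\psi(p)=1)]$. By (2), $y+b\le\varepsilon$, and so $w_1\le10/\Lambda$. Fix $s\in(0,1/2)$ and let $b_s=\mathbb E_P[p_2I(p_2\le s)]\le b$. Each mistake costs at least one bit, and $p_1\log(1/p_1)\ge\beta p_1p_2$. Hence

$$w_1v\ge y+(1-s)\beta b_s.$$

We split $w_2v=\mathbb E_P[p_2\log(1/p_2)]$ into three parts.

- On $\{p_2\le s\}$, Jensen's inequality gives at most $b_s\log(1/b_s)\le b_s\Lambda+\varepsilon$.
- On $\{p_2>s,\ \psi(p)=1\}$, the contribution is at most $b\log(1/s)$.
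- On $\{\psi(p)=2\}$, it is at most $\beta y$, because $p_2\log(1/p_2)\le\beta p_1$.

Consequently,

$$R=v\,\frac{y}{w_1v}\le(1+o(1))\left(\frac{\Lambda\,yb_s}{y+(1-s)\beta b_s}+O_s(\varepsilon)\right).$$

Apply $(y+\gamma b_s)(y+b_s)\ge(1+\sqrt\gamma)^2yb_s$ with $\gamma=(1-s)\beta$. Let $\varepsilon\to0$ and then $s\to0$.

**Lower bound.** Put $b=1/(1+\sqrt\beta)$ and $y=1-b$, and fix $s\in(0,1/2)$. Take the configuration with posteriors $(s,1-s)$ and $(1-t,t)$ and masses $y/s$ and $b/t$. As $t\to0$,

$$A_1\to y\log\frac1s+\beta b,\quad A_2=b\log\frac1t+O(1),\quad B_1=\Theta(1/t),\quad B_2=\frac{y(1-s)}s+b.$$

For small $t$, Lemma 2 applies with $v=A_1/B_1=\Theta(t)$. Predicting class 1 at both points shows that $U_D^*\le\varepsilon(t):=vB_2/A_2$. The function $\varepsilon(t)$ is continuous and tends to zero, and $\log(1/\varepsilon(t))\sim\log(1/t)$. The minimizer has error at least $vy/A_1$. Therefore

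$$\liminf_{\varepsilon\to0}\frac{\Pi(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\ge\frac{yb}{(y\log(1/s)+\beta b)B_2}.$$

As $s\uparrow1/2$, the right side tends to $(1+\sqrt\beta)^{-2}$. ∎

## VI. Theoretical analysis of general losses

### A. Approximation ratio

For $2\le J\le K$, define

$$\Phi_J(t)=H\Big(1-t,\underbrace{\tfrac t{J-1},\dots,\tfrac t{J-1}}_{J-1},0,\dots,0\Big).$$

This function is concave and vanishes at zero. We associate two constants with the loss:

$$M=\lim_{t\downarrow0}\frac{\Phi_K(t)}t,\qquad m=\min_{2\le s\le K}\frac{H(\mathbf u_s)}{1-1/s}.$$

We call $M$ the *slope*. It measures the loss of a confident mistake. Symmetry and concavity give

$$H(p)\le\Phi_K(1-p_{\max})\le M(1-p_{\max}). \tag{7}$$

For a decoder, define

$$C(\psi)=\sup_{z,k}\frac{1-\psi_k(z)}{\ell_k(z)},$$

with $0/0=0$. Let $C^\circ(\psi)$ be the same supremum over exposed $z$. For a deterministic decoder, $1/C$ is the loss of the cheapest mistake.

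**Lemma 3.** For $0<t<1-1/K$, the posterior $p_t=(1-t,\frac t{K-1},\dots,\frac t{K-1})$ has an optimal prediction $z_t$ with loss vector $(a_t,b_t,\dots,b_t)$, where $a_t\le b_t$. Every problem satisfies

$$\inf_f\max_kL_k(f)\le a_t+(b_t-a_t)U_D^*. \tag{8}$$

If $M<\infty$, then $a_t=o(t)$ and $b_t\to M$ as $t\to0$.

*Proof.* Symmetrization gives the form of the loss vector. If $a_t>b_t$, exchanging its first two coordinates would lower the expected loss. Let $z^j$ have loss $a_t$ for class $j$ and $b_t$ for the other classes. For a classifier $g$, the predictor $f=\sum_jg_jz^j$ has $L_k(f)\le a_t+(b_t-a_t)R_k(g)$ by convexity. This gives (8).

We have $\Phi_K(t)=(1-t)a_t+tb_t$ and, for small $t$, $\Phi_K(2t)\le(1-2t)a_t+2tb_t$. If $M<\infty$, it follows that $0\le a_t\le2\Phi_K(t)-\Phi_K(2t)=o(t)$. The first identity then gives $b_t\to M$. ∎

**Theorem 4.** Suppose that $0<M<\infty$. For every $K\ge2$ and every decoder,

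$$M\,C^\circ(\psi)\le\alpha(\ell,\psi)\le M\,C(\psi).$$

Moreover,

$$\min_\psi\alpha(\ell,\psi)=\frac Mm.$$

If $m>0$, there is a decoder with $\psi_k(z)\ge1-\ell_k(z)/m$ for all $z$ and $k$, and every such decoder attains the minimum.

*Proof.* **Upper bound.** Assume $C<\infty$. By definition, $R_k(\psi\circ f)\le CL_k(f)$. Letting $t\to0$ in (8) gives, for every predictor,

$$U_D(\psi\circ f)\le MC\,U_D^*+C\Big(\max_kL_k(f)-\inf_{f'}\max_kL_k(f')\Big). \tag{9}$$

**Lower bound.** Let $z$ be optimal for an interior $p$. Fix a class with $\psi_k(z)<1$, and relabel it as class 1. If $\ell_1(z)=0$, a minimizer for the trivial problem may use $z$ for class 1, and $\alpha=\infty$.

Otherwise, consider the two-point configuration $(\delta,p,z)$, $(1/t,p_t,z_t)$. For $j\ge2$,

$$A_1=\delta p_1\ell_1(z)+\frac{(1-t)a_t}t,\qquad A_j=\delta p_j\ell_j(z)+\frac{b_t}{K-1}.$$

These are positive for small $t$, and $E_1(\psi)\ge\delta p_1(1-\psi_1(z))$. The rule $g$ that predicts class 1 at both points has $E_1(g)=0$ and $E_j(g)=\delta p_j+1/(K-1)$. Lemma 2 gives

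$$\alpha\ge\frac{E_1(\psi)}{A_1}\,\min_{j\ge2}\frac{A_j}{E_j(g)}.$$

Let $t\to0$ and then $\delta\to0$. By Lemma 3, $\alpha\ge M(1-\psi_1(z))/\ell_1(z)$. Taking the supremum gives $\alpha\ge MC^\circ$.

**Best decoder.** Suppose that $C^\circ<\infty$. For an interior $p$ and an optimal $z$,

$$1-p_{\max}\le\sum_kp_k(1-\psi_k(z))\le C^\circ H(p).$$

Letting $p\to\mathbf u_s$ shows that $C^\circ\ge1/m$. Hence $\alpha\ge M/m$ for every decoder, which also settles the case $m=0$.

Now let $m>0$. Fix $z$ and let $S=\{k:\ell_k(z)<m\}$. If $s=|S|\ge1$, then

$$\sum_{k\in S}\ell_k(z)\ge sH(\mathbf u_s)\ge m(s-1).$$

Thus $\sum_k\max\{0,1-\ell_k(z)/m\}\le1$. Distributing the remaining probability uniformly defines a decoder of the required form. Every such decoder has $C\le1/m$. ∎

The proof and (7) show that $m$ and $M$ are the best constants in

$$m(1-p_{\max})\le H(p)\le M(1-p_{\max}).$$

Thus the best ratio is the condition number of $H$ relative to the zero-one entropy.

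We also obtain the conversion of targets discussed in [1]. The surrogate constraint $\max_kL_k<(1-\theta)/C$ ensures worst-class error below $1-\theta$. It is feasible whenever $U_D^*<(1-\theta)/(MC)$.

### B. Price for arbitrary slope

**Theorem 5.** Let $K\ge3$, $0<\varepsilon<1-1/(K-1)$, and $\Phi_{K-1}(\varepsilon)>0$. For every decoder,

$$\sup_{z\text{ exposed},\,k}(1-\psi_k(z))\min\Big\{1,\frac{\Phi_{K-1}(\varepsilon)}{\ell_k(z)}\Big\}\ \le\ \Pi(\varepsilon)\ \le\ C(\psi)\,\Phi_K(\varepsilon).$$

*Proof.* The upper bound follows from $R_k\le CL_k$ and (8) with $t=\varepsilon$.

For the lower bound, let $z$ be optimal for an interior $p$, and relabel so that $k=1$. If $\ell_1(z)=0$, use the trivial problem. Otherwise, fix $0<t<\varepsilon$. By concavity, $\Phi_{K-1}(t)>0$.

For each $j\ge2$, take a point of unit mass whose posterior is $0$ on class 1, $1-t$ on class $j$, and $t/(K-2)$ elsewhere. Choose optimal predictions whose loss vectors are the corresponding cyclic shifts on $\{2,\dots,K\}$. These points contribute 1 to each $B_j$ and $\Phi_{K-1}(t)$ to each $A_j$, for $j\ge2$.

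Add the point $(\delta,p,z)$, and apply Lemma 2 with $v=\min_kA_k/B_k$. As $\delta\to0$,

$$v\to\min\{\ell_1(z),\Phi_{K-1}(t)\}.$$

Predicting $j$ at the point indexed by $j$, and 1 at the added point, gives $U_D^*\le t+\delta$. Class 1 has error at least $v(1-\psi_1(z))/\ell_1(z)$. Let $\delta\to0$ and then $t\uparrow\varepsilon$. ∎

For cross-entropy, take interior $z\to\mathbf u_2$. Any decoder errs with probability at least $1/2$ on class 1 or on class 2, so $\Pi(\varepsilon)\ge\frac12\min\{1,F(\varepsilon)\}$. No fixed decoder, even a randomized one, improves Theorem 1 by more than a factor of two.

### C. Consistent losses

The next result makes no assumption on the slope.

**Theorem 6.** A loss has a consistent decoder if and only if $H(p)=c(1-p_{\max})$ for some $c>0$.

*Proof.* If $H$ has this form, then $M=m=c$ and Theorem 4 applies.

Conversely, let $\psi$ be consistent. Then $H>0$ in the interior. Otherwise, one prediction would have zero loss for all classes, and using it everywhere would contradict consistency on the trivial problem. By Lemma 2, every configuration with all $A_k>0$ satisfies

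$$\max_k\frac{E_k(\psi)}{A_k}\le\max_k\frac{E_k(g)}{A_k}\qquad\text{for all }g. \tag{10}$$

Let $q$ be interior with a unique largest coordinate, let $z$ be optimal for $q$, and put $r=1-q_{\max}$. Form a configuration from the $K$ cyclic shifts of $q$, with unit masses and correspondingly shifted loss vectors, starting with $z$. Then $A_k=H(q)$, and the argmax rule has $E_k=r$ for all $k$.

By (10), $\sum_kE_k(\psi)\le Kr$. Each point contributes at least $r$ to this sum, with equality only for the argmax decision. Hence $\psi$ makes that decision at all $K$ points. In particular, $\psi(z)=\arg\max_kq_k$.

Fix an interior $p$ whose unique largest coordinate is the first, and an optimal $z'$ for $p$. By the preceding paragraph, $\psi(z')=1$. Add $(\delta,p,z')$ to the configuration for $q$.

All the ratios $E_k(\psi)/A_k$ must now be equal. Indeed, suppose that class $j$ is below the maximum. At the shifted point labeled $j$, move a small probability from $j$ equally to the other classes. Since $q$ is interior, every other ratio strictly decreases, while that of class $j$ stays below the old maximum. This contradicts (10).

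Equality for classes 1 and 2 reads

$$\frac r{H(q)+\delta p_1\ell_1(z')}=\frac{r+\delta p_2}{H(q)+\delta p_2\ell_2(z')},$$

or equivalently,

$$r\big(p_2\ell_2(z')-p_1\ell_1(z')\big)=p_2H(q)+\delta p_1p_2\ell_1(z').$$

This holds for all $\delta>0$. Hence $\ell_1(z')=0$ and $H(q)=\ell_2(z')(1-q_{\max})$. The constant $\ell_2(z')$ is positive and does not depend on $q$. Continuity extends the identity to $\Delta_K$. ∎

In particular, no loss with a strictly concave entropy is consistent, whatever the decoder.

### D. Repairing the cross-entropy

Consider $Z=\Delta_K$ and $\ell_k(z)=\varphi(z_k)$. Assume that $\varphi:[0,1]\to[0,\infty]$ is continuous, convex, and strictly decreasing, that it is finite and differentiable on $(0,1)$, and that $\varphi(1)=0$. The constants of Theorem 4 are then as follows.

- Every interior $z$ is exposed, because it is optimal for $p_k\propto1/|\varphi'(z_k)|$. An argmax mistake requires $z_k\le1/2$, and interior mistakes approach this value. Hence $C=C^\circ=1/\varphi(1/2)$.
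- As $t\to0$, optimal predictions for the posterior defining $\Phi_J(t)$ tend to $\mathbf e_1$. Also, $\Phi_J(t)\le t\varphi(0)$. Hence $\Phi_J(t)/t\to\varphi(0)$ for every $J$, and $M=\varphi(0)$.
- Jensen's inequality gives $H(\mathbf u_s)=\varphi(1/s)$. By convexity, $\varphi(u)/(1-u)$ is nonincreasing. Hence $m=2\varphi(1/2)$.

For $\varphi(0)<\infty$, Theorem 4 gives

$$\alpha(\ell,\arg\max)=\frac{\varphi(0)}{\varphi(1/2)},\qquad\min_\psi\alpha(\ell,\psi)=\frac{\varphi(0)}{2\varphi(1/2)}. \tag{11}$$

For $K\ge3$, Theorem 5 extends both identities to $\varphi(0)=\infty$.

The linear loss has the smallest ratios, but it has no curvature. We therefore ask which loss is best for a given curvature. Recall that $\ell$ is $\eta$-exp-concave if every $\exp(-\eta\ell_k)$ is concave. The product $\eta M$ is unchanged by rescaling the loss.

**Corollary 7.** Let $0<M<\infty$. Every deterministic decoder has $\alpha\ge2$. If $\ell$ is $\eta$-exp-concave and $\kappa=\eta M>0$, then

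$$\alpha(\ell,\psi)\ge\frac{\kappa}{2\ln\big(2/(1+\mathrm e^{-\kappa})\big)}$$

for every decoder, and twice this bound holds for deterministic decoders. For every $K$, both bounds are attained by the shifted cross-entropy

$$\ell_k(z)=\ln\frac{1+\sigma}{z_k+\sigma},\qquad\sigma=\frac1{\mathrm e^\kappa-1}.$$

*Proof.* Take an interior $p$ with $p_1=p_2$. By symmetrization, some optimal $z$ has $\ell_1(z)=\ell_2(z)\le H(p)/(2p_1)$. A deterministic decoder errs on one of these two classes. Letting $p\to\mathbf u_2$ gives $C^\circ\ge1/H(\mathbf u_2)$. By Theorem 4 and (7), $\alpha\ge M/H(\mathbf u_2)\ge2$.

For an arbitrary decoder, $\alpha\ge M/m\ge M/(2H(\mathbf u_2))$. Apply exp-concavity at the midpoint of $z^1$ and $z^2$ from the proof of Lemma 3, and let $t\to0$. This gives

$$H(\mathbf u_2)\le\frac1\eta\ln\frac2{1+\mathrm e^{-\kappa}},$$

and both lower bounds follow. The shifted cross-entropy has $\eta=1$, $\varphi(0)=\kappa$, and $\varphi(1/2)=\ln(2/(1+\mathrm e^{-\kappa}))$. Equation (11) gives equality. ∎

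Up to an additive constant, this loss is the forward correction for uniform label noise [16]. Corollary 7 identifies its optimality for the worst-class error.

## VII. Numerical illustration

Table I evaluates Theorem 1 at the numbers of classes of the real datasets in [1]. The entries are guarantees over all distributions and are not measurements on those datasets.

**Table I.** Price of the worst-class cross-entropy [%], rounded.

| $K$ | 8 | 10 | 62 | 100 | 200 |
|---|---|---|---|---|---|
| $\Pi(1\%)$ | 10.7 | 11.1 | 14.0 | 14.7 | 15.7 |
| $\Pi(5\%)$ | 41.6 | 43.6 | 58.2 | 61.7 | 66.8 |
| Least $\varepsilon$ with $\Pi(\varepsilon)=100\%$ | 15.0 | 13.9 | 9.3 | 8.7 | 7.9 |

Table II lists approximation ratios. All rows except the Brier loss follow from (11). For the Brier loss, $H(p)=1-\Vert p\Vert_2^2$, so $M=2$ and $m=1$. An argmax mistake costs at least $(1-z_k)^2+z_k^2\ge1/2$, and interior predictions approach this value. Hence $C=C^\circ=2$.

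**Table II.** Approximation ratios for $K\ge3$.

| Loss | $\ell_k(z)$ | Argmax | Best decoder |
|---|---|---|---|
| Cross-entropy | $-\ln z_k$ | $\infty$ | $\infty$ |
| Focal [17] | $-(1-z_k)^2\ln z_k$ | $\infty$ | $\infty$ |
| Brier | $\Vert z-\mathbf e_k\Vert_2^2$ | 4 | 2 |
| Generalized cross-entropy [18] | $1-z_k^{0.7}$ | ≈ 2.60 | ≈ 1.30 |
| Shifted cross-entropy, $\sigma=1$ | $\ln(2/(1+z_k))$ | ≈ 2.41 | ≈ 1.20 |
| Linear | $1-z_k$ | 2 | 1 |

## VIII. Conclusion

We determined the cost of replacing the worst-class error by a worst-class surrogate. For cross-entropy with at least four classes, the exact price is Fano's function with one class removed, capped at one. For losses of finite slope, the best ratio is a condition number of the generalized entropy. Consistency requires that entropy to be a multiple of the zero-one entropy.

These results isolate the effect of the objective and do not include estimation error or restrictions on the hypothesis set. The exact cross-entropy price remains open for $K=3$ at large error levels, and for $K=2$ beyond its leading term.
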